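# Optimal Rates of Reed–Muller Subcodes with Large Minimum Distance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the subcodes of the binary Reed–Muller code of order $w$ and length $n=2^m$ whose minimum distance is at least $(n-n^{1-\alpha})/2$, where $0<\alpha<1/2$. For $w=2$ this is the setting of the Delsarte–Goethals codes. In this paper, we ask how large such subcodes can be when $w\ge3$. For fixed $w\geq 3$ and $\alpha$ at most an explicit threshold $\alpha_w$, with $\alpha_3\approx0.306$, we show that the largest dimension is $((1-\alpha)^w+o(1))\binom mw$. Linear codes attain this value, although they are not explicit. The proof also determines, in the same range, the leading term of the logarithm of the number of low-weight codewords and of the worst-case list size. For $\alpha>\alpha_w$ we obtain lower and upper bounds that do not match. They show that a positive fraction of the dimension can be kept for every fixed $\alpha<1/2$, and that the formula $(1-\alpha)^w$ fails near $1/2$. For cubic codes with distance $n/2-\Theta(n^{2/3})$, the optimal fraction lies between $7/27$ and $8/27$.

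## I. Introduction

The Reed–Muller code $\mathrm{RM}(w,m)$ consists of the functions $f:\mathbb F_2^m\to\mathbb F_2$ of degree at most $w$. It has length $n=2^m$, dimension $D=\sum_{i\le w}\binom mi$, and minimum distance $2^{-w}n$. Many classical codes with minimum distance close to $n/2$ are subcodes of it with small $w$.

Let $A_w(m,\varepsilon)$ be the largest size of a subset of $\mathrm{RM}(w,m)$ with minimum distance at least $(1-\varepsilon)n/2$. Let $A_w^{\rm lin}(m,\varepsilon)$ be the same maximum over linear subcodes. For a subcode of size $M$, we call $\log_2M$ its *dimension* and $(\log_2M)/D$ its *relative rate*. We are interested in the regime $\varepsilon=n^{-\alpha}$ with $0<\alpha<1/2$.

### A. Motivation

For $w=2$, the Delsarte–Goethals (DG) codes have asymptotic relative rate $1-2\alpha$, and they are optimal among unions of cosets of $\mathrm{RM}(1,m)$ [2], [3]. Pang, Mahdavifar, and Pradhan [1] obtained cyclic codes larger than the DG codes at distance $n/2-\Omega(n^{2/3})$. They used exponents with three well-separated binary digits, and they noted that $w$ digits can be used in the same way.

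After extension by one coordinate, these cyclic codes are equivalent to subcodes of $\mathrm{RM}(3,m)$ and $\mathrm{RM}(w,m)$, respectively. Their advantage over the DG codes therefore comes from the higher degree. With no restriction on the degree, the Gilbert–Varshamov (GV) bound gives the much larger dimension $\Omega(n^{1-2\alpha})$. This raises the following question: *how much can be gained at a given degree $w$, that is, what replaces the rate $1-2\alpha$ when $w\ge3$?*

### B. Related Works

The question is tied to the weight distribution of $\mathrm{RM}(w,m)$. Write $\operatorname{bias}(f)=\mathbb E_x(-1)^{f(x)}$, and define
$$B_w(m,\varepsilon)=\#\{f\in \mathrm{RM}(w,m):\operatorname{bias}(f)\ge\varepsilon\},$$
$$L_w(m,\varepsilon)=\max_{h:\mathbb F_2^m\to\mathbb F_2}\#\{f\in \mathrm{RM}(w,m):\operatorname{bias}(f+h)\ge\varepsilon\}.$$
Thus $L_w$ is the worst-case list size at relative radius $(1-\varepsilon)/2$.

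Kaufman, Lovett, and Porat [4] found the order of magnitude of $\log B_w$ and $\log L_w$ for fixed degree and radius. Growing degrees were treated in [5], [6]. For exponentially small $\varepsilon$, the closest result is due to Ben-Eliezer, Hod, and Lovett [7]. They proved that
$$B_w(m,2^{-c_1m/w})\le2^{(1-c_2)D}\tag{1}$$
for $w\le m/2$ and some constants $c_1,c_2>0$. Alrabiah, Goodman, Mosheiff, and Ribeiro [8] obtained a bound of the same type for the list size.

A bound such as (1) yields subcodes of positive relative rate by the GV argument, and it is used in this way in [9]. Subcodes whose distance is $3/2$ times that of the Reed–Muller code are studied in [10]. To the best of our knowledge, for $w\ge3$ neither the optimal relative rate nor the leading term of $\log B_w(m,n^{-\alpha})$ was known for any fixed $\alpha\in(0,1/2)$.

### C. Our Contribution

Define
$$g_w(\alpha)=(1-2\alpha)^{w-1}\bigl(1+2(w-1)\alpha\bigr),$$
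$$\underline R_w(\alpha)=\min\{(1-\alpha)^w,\ g_w(\alpha)\},\qquad \overline R_w(\alpha)=\min\{(1-\alpha)^w,\ 1-(2\alpha)^w\}.$$
Let $\alpha_w$ be the unique root of $g_w(\alpha)=(1-\alpha)^w$ in $(0,1/2)$. For fixed $w\ge3$ and $0<\alpha<1/2$, we show the following as $m\to\infty$.

- If $\alpha\le\alpha_w$, the optimal relative rate tends to $(1-\alpha)^w$, for both linear and unrestricted subcodes. Here $\alpha_3=(15-\sqrt{21})/34\approx0.306$, $\alpha_4\approx0.247$, and $\alpha_w>1/w$ for $w\ge5$.
- In the same range, both $B_w(m,n^{-\alpha})$ and $L_w(m,n^{-\alpha})$ equal $2^{(1-(1-\alpha)^w+o(1))D}$. This gives the optimal $c_2$ in (1) whenever $c_1\le w\alpha_w$.
- For every $\alpha<1/2$, the optimal relative rate is asymptotically between $\underline R_w(\alpha)$ and $\overline R_w(\alpha)$. The lower bound exceeds the rates obtained from the cyclic codes of [1] and from dual BCH codes. The two bounds differ for $\alpha>\alpha_w$, which includes the case $w=3$, $\alpha=1/3$.

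These estimates remain valid for growing $w=o(m/\log m)$, provided that $\alpha w=O(1)$.

### D. Outline of the Paper

Section II collects the known bounds that we use. Section III-A bounds the Fourier coefficients of a function on a random flat. This is applied to the list size in Section III-B and to the rate of subcodes in Section III-C. Section IV contains the upper bounds, the exact rate, and a numerical comparison. Section V concludes the paper.

## II. Preliminaries

**Notation.** Logarithms are to base $2$, and $H_2$ is the binary entropy function. We write $D_w(k)=\sum_{i\le w}\binom ki$, so that $D=D_w(m)$. A *$v$-flat* is an affine subspace of dimension $v$.

For $\lambda\in\mathbb F_2^k$, put $\chi_\lambda(x)=(-1)^{\lambda\cdot x}$ and $\hat g(\lambda)=\mathbb E\,g\chi_\lambda$. For a real function $g$, a flat $X$, and an affine function $a:X\to\mathbb F_2$, put
$$\langle g,a\rangle_X=\mathbb E_{x\in X}\,g(x)(-1)^{a(x)},\qquad \|g\|_X=\max_a|\langle g,a\rangle_X|.$$
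Two frequencies $\lambda,\lambda'$ *collide* on $X$ if $(\lambda+\lambda')\cdot x$ is constant on $X$. This is an equivalence relation. Two elementary facts about it, (F1) and (F2), are given in Appendix A.

### A. Lower Bounds

**Lemma 1** (GV argument). *For $0<\varepsilon\le1$, we have $A_w^{\rm lin}(m,\varepsilon)\ge2^D/B_w(m,\varepsilon)$.*

*Proof.* Let $C$ be a maximal linear subcode having no nonzero word of bias at least $\varepsilon$. By maximality, every other coset of $C$ in $\mathrm{RM}(w,m)$ contains a word of bias at least $\varepsilon$. So does $C$, since it contains $0$. Hence there are at most $B_w(m,\varepsilon)$ cosets. ∎

### B. Upper Bounds

**Theorem 1** (Plotkin bound, see [3, Ch. 2]). *A binary code of length $n'\ge1$ and minimum distance at least $n'/2$ has at most $2n'$ words.*

**Theorem 2** ([1, Section IV-B]). *A binary code of length $n'$ and minimum distance at least $n'/2-\sqrt{n'}$ has $O((n')^{3.5})$ words.*

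### C. Binomial Estimates

If $w=o(m)$, then $D=(1+o(1))\binom mw$. For integers $0\le u\le m$ and $0\le j\le w<m$, we also have
$$0\le\Bigl(\frac um\Bigr)^j-\binom uj\Big/\binom mj\le\frac{w^2(m-u)}{m(m-w)}.\tag{2}$$
Indeed, the ratio of binomial coefficients is the product of the factors $\max\{0,(u-i)/(m-i)\}$ for $0\le i<j$. Each factor is at most $u/m$ and differs from it by at most $w(m-u)/(m(m-w))$.

## III. Main Results – Lower Bounds

By Lemma 1, it suffices to bound the list size. We attach to each codeword in the list a label of $O(m^2)$ bits. Given the label, the affine part of the codeword on most flats of a suitable dimension is determined by its nonlinear part. The bound depends on making these flats as small as possible. For a function of mean $\beta$, we use flats with slightly more than $\beta^{-2}$ points.

Several ingredients have earlier sources. Restriction to random flats is used for list decoding in [11], and random hashing of Fourier coefficients appears in [12]. Part 1 below is a density increment step in the style of [13]. The sampling of a Fourier expansion in Part 2 goes back to [14], and counting codewords through short random descriptions is the method of [4].

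### A. Fourier Coefficients on Random Flats

We begin with an estimate that loses a small power. Its proof is in Appendix B.

**Lemma 2.** *Let $p\ge4$ be even and $\theta,\tau\in(0,1)$. Let $g:\mathbb F_2^k\to\mathbb R$ satisfy $\mathbb Eg^2\le1$ and $|\hat g|\le\theta$. If $v\le k$ and $2^v\ge\theta^{-2}$, then a uniformly random $v$-flat $X$ satisfies*
$$\|g\|_X\le2^p\tau^{-2}\theta^{1-2/p}$$
*with probability at least $1-\tau$.*

On slightly larger flats, the loss can be reduced to a constant factor.

**Proposition 1.** *For each $\delta\in(0,1)$ there is $K=K(\delta)\ge1$ with the following property. Let $\zeta,\tau\in(0,1)$, and let $g:\mathbb F_2^k\to\mathbb R$ satisfy $\mathbb Eg^2\le1$ and $|\hat g|\le\zeta$. If $v\le k$ and $2^v\ge\zeta^{-2-\delta}\tau^{-12}$, then a uniformly random $v$-flat $X$ satisfies $\|g\|_X\le K\zeta$ with probability at least $1-2\tau$.*

*Proof.* Put $T=\zeta^{-\delta/3}\tau^{-4}$ and $\theta=\zeta/T$, so that $2^v\ge T\theta^{-2}$. Let $S=\{\lambda:|\hat g(\lambda)|>\theta\}$. By Parseval's identity, $|S|\le\theta^{-2}$. Write $g=g_1+g_2$, where $g_1=\sum_{\lambda\in S}\hat g(\lambda)\chi_\lambda$.

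Choose an even $p\ge4$ with $(1+\delta/3)(1-2/p)\ge1$. Since $\theta=\zeta^{1+\delta/3}\tau^4$, we have $\theta^{1-2/p}\le\zeta\tau^2$. Lemma 2 then gives $\|g_2\|_X\le2^p\zeta$ with probability at least $1-\tau$.

Let $r=3+\lceil6/\delta\rceil$, so that $T^{r-3}\ge\zeta^{-2}$. By (F2), the probability that some collision class contains $r+1$ affinely independent elements of $S$ is at most
$$|S|^{r+1}2^{-rv}\le\theta^{-2}T^{-r}=\zeta^{-2}T^{2-r}\le T^{-1}\le\tau.$$
If there is no such class, each class contains at most $2^{r-1}$ elements of $S$. In that case (F1) gives $\|g_1\|_X\le2^{r-1}\zeta$. We may take $K=2^p+2^{r-1}$. ∎

### B. A Bound on the List Size

For nonnegative integers $c,v$ with $c+v\le m$, define
$$N(c,v)=D_w(m-c-v)+v\,D_{w-1}(m-c-v).$$
This counts the multilinear monomials of degree at most $w$ that avoid $c$ given variables and contain at most one of $v$ further given variables.

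**Theorem 3.** *Fix $\delta\in(0,1/2)$. For all sufficiently large $m$, all $1\le w\le m$, and all $0<\varepsilon\le1$,*
$$\log L_w(m,\varepsilon)\le D-\min_{c,v}N(c,v)+O_\delta(m^2+D/m).$$
*The minimum is over nonnegative integers $c,v$ with $c+v\le m$ and*
$$c+v/2\le(1+2\delta)\log(1/\varepsilon)+13\log m.\tag{3}$$

The proof has four parts. Part 1 passes to a flat on which the mean is the largest Fourier coefficient by a constant factor. Part 2 constructs a weight function with a short description. Part 3 uses this weight to determine affine parts on random flats. Part 4 counts the codewords.

Throughout the proof, set
$$\eta=2^\delta-1,\qquad Q=\lceil8K(\delta)/\eta\rceil,\qquad J=8Q^4(m+1),$$
and assume $m\ge Q^6$. Fix a received word $h$. In Parts 1–3 we consider one codeword $f$ with $\operatorname{bias}(f+h)\ge\varepsilon$, and we write $\psi=(-1)^{f+h}$.

#### Part 1

Choose a flat $W\subseteq\mathbb F_2^m$ that maximizes
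$$2^{\delta\operatorname{codim}W}\sum_{x\in W}\psi(x).$$
Let $c=\operatorname{codim}W$ and $k=m-c$, and let $\beta$ be the mean of $\psi$ on $W$. Comparison with the whole space gives $\beta>0$ and
$$(1-\delta)c+\log(1/\beta)\le\log(1/\varepsilon).\tag{4}$$

Identify $W$ with $\mathbb F_2^k$ by an affine bijection that depends only on $W$, and regard $\psi$ as a function on $W$. For $\lambda\ne0$, the sums of $\psi$ over the two hyperplanes $\{\chi_\lambda=\pm1\}$ are $|W|(\beta\pm\hat\psi(\lambda))/2$. By maximality, both are at most $|W|\beta/(1+\eta)$. Therefore
$$\hat\psi(0)=\beta,\qquad|\hat\psi(\lambda)|\le(1-\eta)\beta\quad\text{for }\lambda\ne0.\tag{5}$$

#### Part 2

Let $P=\{\lambda:|\hat\psi(\lambda)|>\beta/Q\}$. This set can have about $\beta^{-2}$ elements. Many of them may then collide on a small flat and produce coefficients larger than $\beta$. The next lemma supplies a second function, whose set of large frequencies is small whenever $P$ is large.

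**Lemma 3.** *There is a function $\Omega=\frac1J\sum_{i=1}^J\sigma_i\chi_{\lambda_i}$, with $\sigma_i=\pm1$, such that $\phi=\psi\Omega$ and $P'=\{\lambda:|\hat\phi(\lambda)|>\beta/Q^2\}$ satisfy*
$$\hat\phi(0)\ge\frac{3\beta}{4Q},\qquad|P|\,|P'|\le\frac{4Q^4}{\beta^2}.$$
*In particular, $0\in P\cap P'$.*

*Proof.* For $\lambda\in P$, let $\sigma(\lambda)$ be the sign of $\hat\psi(\lambda)$. Put
$$\phi_0=\psi\cdot\frac1{|P|}\sum_{\lambda\in P}\sigma(\lambda)\chi_\lambda.$$
Then $\hat\phi_0(0)$ is the average of $|\hat\psi|$ over $P$, so it exceeds $\beta/Q$. Since $\psi^2=1$, we also have $\mathbb E\phi_0^2=1/|P|$.

Choose $\lambda_1,\dots,\lambda_J$ independently and uniformly from $P$, and let $\sigma_i=\sigma(\lambda_i)$. For each frequency $\mu$,
$$\hat\phi(\mu)=\frac1J\sum_{i=1}^J\sigma_i\hat\psi(\mu+\lambda_i).$$
The summands are independent, lie in $[-\beta,\beta]$ by (5), and have mean $\hat\phi_0(\mu)$. By Hoeffding's inequality,
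$$\Pr\Bigl[|\hat\phi(\mu)-\hat\phi_0(\mu)|>\frac\beta{2Q^2}\Bigr]\le2e^{-J/(8Q^4)}=2e^{-m-1}.$$
There are at most $2^m$ frequencies, so some choice avoids all these events.

For that choice, $\hat\phi(0)\ge\beta/Q-\beta/(2Q^2)\ge3\beta/(4Q)$. Moreover, $|\hat\phi_0|>\beta/(2Q^2)$ on $P'$. Parseval's identity gives $|P'|\,\beta^2/(4Q^4)\le1/|P|$. ∎

#### Part 3

Put
$$v=\min\bigl\{k,\ \lceil(2+\delta)\log(1/\beta)+25\log m\rceil\bigr\}.$$
Since $1+\delta/2\le1/(1-\delta)\le1+2\delta$, inequality (4) shows that $(c,v)$ satisfies (3).

Let $X\subseteq W$ be a flat. An affine function $a$ on $X$ *passes* for $f$ if
$$\langle\psi,a\rangle_X>(1-\eta/2)\beta\qquad\text{and}\qquad\langle\psi\Omega,a\rangle_X>\frac\beta{2Q}.\tag{6}$$
We call $X$ *rigid* for $f$ if the zero function passes and no other affine function on $X$ does.

**Lemma 4.** *A uniformly random $v$-flat $X\subseteq W$ is rigid for $f$ with probability at least $1-5m^{-2}$.*

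*Proof.* If $v=k$, then $X=W$, and rigidity follows from (5) and Lemma 3. Otherwise,
$$2^v\ge\beta^{-2-\delta}m^{25}\ge(\beta/Q^2)^{-2-\delta}m^{24}.$$
Let $g$ be obtained from $\psi$ by deleting the frequencies in $P$. Let $g'$ be obtained from $\phi$ by deleting those in $P'$. Both have mean square at most $1$, because $|\Omega|\le1$.

Apply Proposition 1 with $\tau=m^{-2}$, taking $\zeta=\beta/Q$ for $g$ and $\zeta=\beta/Q^2$ for $g'$. With probability at least $1-4m^{-2}$,
$$\|g\|_X\le\frac{\eta\beta}8,\qquad\|g'\|_X\le\frac\beta{8Q}.\tag{7}$$
By (F2) and Lemma 3, the probability that some $\lambda\in P$ collides with some $\lambda'\in P'\setminus\{\lambda\}$ is at most
$$|P|\,|P'|\,2^{-v}\le4Q^4m^{-25}\le m^{-2}.$$
Suppose that (7) holds and that there is no such collision. We show that $X$ is rigid.

Since $0\in P\cap P'$, the class of $0$ contains no other element of $P\cup P'$. By (F1) and (7),
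$$\langle\psi,0\rangle_X\ge(1-\eta/8)\beta,\qquad\langle\phi,0\rangle_X\ge\frac{5\beta}{8Q}.$$
Hence the constant $0$ passes, and the constant $1$ does not.

Now let $a$ be nonconstant and satisfy the second inequality in (6). By (F1) and (7), the class associated with $a$ contains some $\lambda'\in P'$, and $\lambda'\ne0$. This class contains no element of $P$ other than possibly $\lambda'$. It follows from (5) and (7) that
$$\langle\psi,a\rangle_X\le(1-\eta)\beta+\eta\beta/8.$$
So $a$ violates the first inequality in (6). ∎

#### Part 4

*Proof of Theorem 3.* Assign to each codeword $f$ in the list the label $(W,\beta,\Omega)$ found above. There are at most $2^{m(m+1)}$ flats $W$. For each of them, there are at most $2^m$ values of $\beta$ and $2^{(m+1)J}$ functions $\Omega$. The number of labels is therefore $2^{O_\delta(m^2)}$.

Let $\mathcal F$ be the set of codewords with one given label. They share the parameters $c,k,v$. It suffices to prove
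$$\log|\mathcal F|\le D-N(c,v)+O(1+D/m).\tag{8}$$

Choose uniformly random affine coordinates $(x,y)\in\mathbb F_2^v\times\mathbb F_2^{k-v}$ on $W$. For each fixed $y$, the set $X_y=\mathbb F_2^v\times\{y\}$ is a uniformly random $v$-flat in $W$. Let $Y$ be the set of $y$ of Hamming weight at most $w$, so that $|Y|\le D$. Put
$$Z_f=\{y\in Y:X_y\text{ is not rigid for }f\}.$$
By Lemma 4 and Markov's inequality, $|Z_f|\le10|Y|/m^2$ with probability at least $1/2$. Fix coordinates for which this holds for at least half of the members of $\mathcal F$, and keep only those members.

There are at most $2^{H_2(10/m^2)D}=2^{O(D/m)}$ possibilities for $Z_f$. Fix one of them, $Z$, and let $\mathcal F_Z$ consist of the remaining $f$ with $Z_f=Z$.

Let $\mathcal E$ be the space of functions on $W$ of the form
$$a_0(y)+\sum_{i=1}^vx_ia_i(y),\qquad\deg a_0\le w,\quad\deg a_i\le w-1\ \ (i\ge1).$$
Its dimension is $N(c,v)$. Suppose that $f,f'\in\mathcal F_Z$ and that $e=(f+f')|_W$ lies in $\mathcal E$. For $y\in Y\setminus Z$, the zero function passes for $f'$ on $X_y$. The two codewords have the same label, so this says that the affine function $e|_{X_y}$ passes for $f$. Rigidity for $f$ forces $e|_{X_y}=0$.

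A polynomial of degree at most $w$ in $y$ is determined by its values on $Y$, by Möbius inversion. Hence $e$ is determined by the values of $a_0,\dots,a_v$ on $Z$. Each coset of $\mathcal E$ therefore contains at most
$$2^{(v+1)|Z|}=2^{O(D/m)}$$
of the restrictions $f|_W$ with $f\in\mathcal F_Z$.

There are $2^{D_w(k)-N(c,v)}$ cosets of $\mathcal E$ in $\mathrm{RM}(w,k)$, and each restriction has $2^{D-D_w(k)}$ extensions to $\mathrm{RM}(w,m)$. Multiplying these numbers proves (8). ∎

### C. Subcodes with Distance $(n-n^{1-\alpha})/2$

From now on $m\to\infty$. The parameters $w$ and $\alpha$ may depend on $m$, subject to
$$3\le w=o(m/\log m),\qquad0<\alpha<1/2,\qquad\alpha w=O(1).\tag{9}$$
These conditions hold for any fixed $w\ge3$ and $\alpha\in(0,1/2)$.

**Theorem 4.** *Under (9),*
$$\log L_w(m,n^{-\alpha})\le\bigl(1-\underline R_w(\alpha)+o(1)\bigr)D.$$
*Consequently, $\log A_w^{\rm lin}(m,n^{-\alpha})\ge(\underline R_w(\alpha)-o(1))D$.*

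*Proof.* Fix $\delta\in(0,1/2)$. Since $w\ge3$, the error term in Theorem 3 is $o(D)$. Let $(c,v)$ be admissible in that theorem, with $\log(1/\varepsilon)=\alpha m$.

Decrease $c$ or $v$ one unit at a time until reaching a pair with $c'+v'/2\le\alpha m$. This takes at most $4\delta\alpha m+O(\log m)$ steps. Each variable occurs in at most $wD/m$ of the $D$ monomials, so each step increases $N$ by at most $wD/m$. Thus
$$N(c,v)\ge N(c',v')-(4\delta\alpha w+o(1))D.\tag{10}$$

Put $s=c'/m$ and $t=v'/(2m)$, so that $s+t\le\alpha$. Apply (2) with $u=m-c'-v'$ and $j=w,w-1$. Since $w(m-u)\le2\alpha wm=O(m)$, the error in (2) is $O(w/m)=o(1)$. Also $v'\binom m{w-1}/\binom mw\ge2wt$, and $wt=O(1)$. We obtain
$$\frac{N(c',v')}D\ge(1-s-2t)^w+2wt(1-s-2t)^{w-1}-o(1).$$
The main term decreases in $s$. At $s=\alpha-t$ it equals
$$(1-\alpha-t)^{w-1}\bigl(1-\alpha+(2w-1)t\bigr).$$
This function is log-concave on $0\le t\le\alpha$, so its minimum is at an endpoint. The endpoint values are $(1-\alpha)^w$ and $g_w(\alpha)$.

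By (10), we have $N(c,v)/D\ge\underline R_w(\alpha)-4\delta\alpha w-o(1)$. The first claim follows because $\alpha w$ is bounded and $\delta$ is arbitrary. The second follows from Lemma 1 and $B_w\le L_w$. ∎

**Remark 1.** The assumption $w\ge3$ is what makes a label of $O(m^2)$ bits negligible. For $w=2$, the choice of $W$ alone can cost a constant fraction of the dimension.

## IV. Main Results – Upper Bounds

### A. Two Upper Bounds

**Proposition 2.** *Let $0<\alpha<1/2$ and $\ell=\lfloor\alpha m\rfloor$. Then*
$$\log A_w(m,n^{-\alpha})\le\min\{D_w(m-\ell),\ D-D_w(2\ell)\}+O(m).$$
*Under (9), the right side is at most $(\overline R_w(\alpha)+o(1))D$.*

*Proof.* Let $C\subseteq\mathrm{RM}(w,m)$ have minimum distance at least $(1-n^{-\alpha})n/2$, and hence at least $(1-2^{-\ell})n/2$.

First, partition $C$ by the restriction to a fixed flat of codimension $\ell$. There are at most $2^{D_w(m-\ell)}$ parts. After the coordinates in the flat are deleted, each part has minimum distance at least half its length. By Theorem 1, it has at most $2n$ words.

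Second, partition $C$ by the cosets of the subcode consisting of polynomials in the first $2\ell$ variables. There are at most $2^{D-D_w(2\ell)}$ parts. After a translation, each part is a repetition of a code of length $n'=4^\ell\le n$ and minimum distance at least $(n'-\sqrt{n'})/2$. By Theorem 2, it has $2^{O(m)}$ words.

Now assume (9). The left inequality in (2) gives $D_w(m-\ell)/D\le(1-\alpha)^w+o(1)$. For the other term,
$$\binom{2\ell}w\Big/\binom mw\ge\max\Bigl\{0,\,2\alpha-\frac{w+2}m\Bigr\}^w\ge(2\alpha)^w-\frac{2\alpha w(w+2)}m=(2\alpha)^w-o(1).$$
This proves the last claim. ∎

### B. The Exact Rate for $\alpha\le\alpha_w$

With $z=\alpha/(1-\alpha)$, we have
$$\frac{g_w(\alpha)}{(1-\alpha)^w}=(1-z)^{w-1}\bigl(1+(2w-1)z\bigr).\tag{11}$$
The right side is strictly log-concave on $[0,1)$. It has value $1$ and derivative $w$ at $z=0$, and it vanishes at $z=1$. Hence $\alpha_w$ is well defined, and $g_w(\alpha)\ge(1-\alpha)^w$ exactly when $\alpha\le\alpha_w$.

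For $w=3$, the root satisfies $5z^2-9z+3=0$, which gives $\alpha_3=(15-\sqrt{21})/34$. At $\alpha=1/w$, the ratio (11) equals
$$\Bigl(1-\frac1{w-1}\Bigr)^{w-1}\Bigl(3+\frac1{w-1}\Bigr).$$
This exceeds $1$ for $w=5,6$ by direct calculation. For $w\ge7$, the first factor is at least $(5/6)^6>1/3$. Thus $\alpha_w>1/w$ for $w\ge5$.

**Theorem 5.** *Assume (9), and evaluate $L_w,B_w,A_w^{\rm lin},A_w$ at $(m,n^{-\alpha})$. Then*
$$\underline R_w(\alpha)-o(1)\le1-\frac{\log L_w}D\le1-\frac{\log B_w}D\le\frac{\log A_w^{\rm lin}}D\le\frac{\log A_w}D\le\overline R_w(\alpha)+o(1).$$
*If also $\alpha\le\alpha_w$, then all four middle quantities equal $(1-\alpha)^w+o(1)$.*

*Proof.* The first inequality is Theorem 4, the third is Lemma 1, and the last is Proposition 2. The other two follow from the definitions. For $\alpha\le\alpha_w$, we have $\underline R_w(\alpha)=(1-\alpha)^w\ge\overline R_w(\alpha)$. ∎

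For growing degree, we obtain the following sharp form of (1).

**Corollary 1.** *Let $w\to\infty$ with $w=o(m/\log m)$. Fix $0<x\le x_0$, where $x_0\approx1.256$ is the positive root of $e^x=1+2x$. A uniformly random $f\in\mathrm{RM}(w,m)$ satisfies*
$$\Pr\bigl[\operatorname{bias}(f)\ge2^{-xm/w}\bigr]=2^{-(e^{-x}+o(1))D}.$$

*Proof.* Take $\alpha=x/w$ in Theorem 5. Then $(1-\alpha)^w\to e^{-x}$, while $g_w(\alpha)\to(1+2x)e^{-2x}\ge e^{-x}$. ∎

**Remark 2.** For fixed $w$, the formula $(1-\alpha)^w$ cannot hold on all of $(0,1/2)$, because $1-(2\alpha)^w\to0$ as $\alpha\to1/2$. For $w=3$, it fails whenever $\alpha>(\sqrt{93}-3)/14\approx0.475$.

### C. Numerical Results

We compare Theorem 5 with two algebraic families, for fixed $w\ge3$.

The first is the family of [1], whose exponents have at most $w$ ones at cyclic spacing at least $\alpha m+O(1)$. Counting these exponents gives asymptotic relative rate $(1-w\alpha)^{w-1}$ for $\alpha\le1/w$.

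The second consists of the words $\operatorname{Tr}(\sum_ea_ex^e)$ on $\mathbb F_{2^m}$, where $e\le n^{1/2-\alpha}$ is odd and has binary weight at most $w$. This subcode of a dual BCH code has the required distance by the Carlitz–Uchiyama bound [3, Ch. 9]. Its asymptotic relative rate is $w(1/2-\alpha)^{w-1}$.

Both rates are smaller than $(1-2\alpha)^{w-1}$, which is at most $\underline R_w(\alpha)$. Table I gives the values for $w=3$.

**Table I.** Asymptotic relative rates of subcodes of $\mathrm{RM}(3,m)$.

| $\alpha$ | Cyclic codes of [1] | Dual BCH subcodes | $\underline R_3(\alpha)$ | $\overline R_3(\alpha)$ |
|---|---|---|---|---|
| 0.1 | 0.490 | 0.480 | 0.729 | 0.729 |
| 0.2 | 0.160 | 0.270 | 0.512 | 0.512 |
| 0.3 | 0.010 | 0.120 | 0.343 | 0.343 |
| 1/3 | 0 | 0.083 | 0.259 | 0.296 |
| 0.4 | – | 0.030 | 0.104 | 0.216 |
| 0.48 | – | 0.001 | 0.005 | 0.115 |

At distance $n/2-\Theta(n^{2/3})$, the cyclic codes of [1] have dimension $(1/6+o(1))m^2$. By Theorem 5, the largest dimension of a cubic code at this distance is between $(7/162-o(1))m^3$ and $(8/162+o(1))m^3$.

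## V. Conclusion

We studied subcodes of $\mathrm{RM}(w,m)$ with minimum distance $(n-n^{1-\alpha})/2$. For fixed $w\ge3$ and $\alpha\le\alpha_w$, the optimal relative rate is $(1-\alpha)^w$. In this range, the GV argument inside the Reed–Muller code meets the Plotkin bound to leading order.

The range $\alpha_w<\alpha<1/2$ remains open, and we conjecture that the optimal rate there is $\overline R_w(\alpha)$. Our argument determines only the affine part of a codeword on each flat, so one approach would be to determine parts of higher degree as well. Another problem is to find explicit codes that attain the rates in Theorem 5.

## Appendix

### A. Harmonic Analysis on Flats

Let $X\subseteq\mathbb F_2^k$ be a $v$-flat. Let $X^\perp$ be the space of frequencies $\lambda$ for which $\lambda\cdot x$ is constant on $X$. It has dimension $k-v$, and the collision classes are its cosets.

**(F1)** To an affine function $a$ on $X$, associate the class $[a]$ of frequencies $\lambda$ for which $\lambda\cdot x+a(x)$ is constant on $X$. This class contains $0$ exactly when $a$ is constant. A nonconstant affine function is balanced on $X$. Expanding $g$ in characters therefore gives
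$$\langle g,a\rangle_X=\sum_{\lambda\in[a]}\pm\hat g(\lambda).$$
When $a=0$, the term $\hat g(0)$ has a plus sign.

**(F2)** If $X$ is uniformly random, then so is $X^\perp$. The probability that it contains $r\le k-v$ given linearly independent vectors is
$$\prod_{i=0}^{r-1}\frac{2^{k-v}-2^i}{2^k-2^i}\le2^{-rv},$$
and this probability is zero for $r>k-v$. Hence $r+1$ affinely independent frequencies all collide with probability at most $2^{-rv}$.

### B. Proof of Lemma 2

Choose a chain $\mathbb F_2^k=X_k\supset X_{k-1}\supset\dots\supset X_v$, in which each $X_{i-1}$ is a uniformly random affine hyperplane of $X_i$. By symmetry, $X_v$ is a uniformly random $v$-flat. For even $j\geq2$, let $S_j(i)$ be the sum of the $j$th powers of the Fourier coefficients of $g|_{X_i}$. It does not depend on the choice of affine coordinates on $X_i$.

Condition on $X_i$, and denote these coefficients by $\gamma(\lambda)$. We have $X_{i-1}=\{\chi_\xi=\sigma\}$, where $\xi\ne0$ and $\sigma=\pm1$ are uniform and independent. Up to sign, the Fourier coefficients on $X_{i-1}$ are $\gamma(\lambda)+\sigma\gamma(\lambda+\xi)$, one for each pair $\{\lambda,\lambda+\xi\}$.

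Averaging over $\sigma$ shows that $S_2$ is a martingale along the chain. It also gives
$$\begin{aligned}
\mathbb E[S_p(i-1)\mid X_i]&=\frac12\sum_{j\text{ even}}\binom pj\sum_\lambda\gamma(\lambda)^{p-j}\,\mathbb E_\xi\gamma(\lambda+\xi)^j\\
&\le S_p(i)+2^{-i}\sum_{\substack{2\le j\le p-2\\ j\text{ even}}}\binom pjS_j(i)S_{p-j}(i),
\end{aligned}$$
where we used $\mathbb E_\xi\gamma(\lambda+\xi)^j\le S_j(i)/(2^i-1)\le2^{1-i}S_j(i)$.

By Hölder's inequality, $S_j\le S_2^{(p-j)/(p-2)}S_p^{(j-2)/(p-2)}$. Therefore
$$\mathbb E[S_p(i-1)\mid X_i]\le S_p(i)+2^{p-1-i}S_2(i)^{p/(p-2)}S_p(i)^{(p-4)/(p-2)}.$$
Put $U(i)=S_p(i)^{2/(p-2)}$. The function $t\mapsto t^{2/(p-2)}$ is increasing and concave. Bounding it by its tangent at $S_p(i)$ gives
$$\mathbb E[U(i-1)\mid X_i]\le U(i)+2^{p-1-i}S_2(i)^{p/(p-2)}.\tag{12}$$
If $S_p(i)=0$, then $g$ vanishes on $X_i$ and (12) is immediate.

Let $\Gamma=2/\tau$, and stop the chain when $S_2$ first exceeds $\Gamma$. Since $S_2(k)\le1$, the maximal inequality for nonnegative martingales shows that this happens with probability at most $\tau/2$. Let $U^*$ be the value of $U$ when the chain stops, or $U(v)$ if it never stops.

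We have $S_p(k)\le\theta^{p-2}$, so $U(k)\le\theta^2$. Summing (12) over the steps before stopping gives
$$\mathbb EU^*\le\theta^2+2^{p-1}\Gamma^2\sum_{i>v}2^{-i}\le2^p\Gamma^2\theta^2.$$
By Markov's inequality, $U^*>2^p\Gamma^3\theta^2$ with probability at most $\tau/2$. Thus, with probability at least $1-\tau$, the chain does not stop and
$$\|g\|_{X_v}\le U(v)^{(p-2)/(2p)}\le(2^p\Gamma^3)^{1/2}\theta^{1-2/p}\le2^p\tau^{-2}\theta^{1-2/p}.$$
This proves the lemma. ∎
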